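\documentclass[12pt,leqno]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\bO}{\overline\Omega}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{\bf Small divisors in the vanishing discount limit\\ for polynomial optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V_\la$ be the value of an optimal control problem with discount rate $\la$ on a compact invariant set. Even without controllability, $\la V_\la$ is known to have at most one uniform cluster point $v^*$ as $\la\to0$. Cannarsa, Gaubert, Mendico and Quincampoix showed that the correctors $V_\la-v^*/\la$ are bounded when a certain Hamilton-Jacobi system is solvable. We prove that neither statement can be improved to convergence, by means of two families of control-affine problems in $\R^4$ with polynomial data, indexed by a frequency $\omega$. In the first family, a uniform cluster point exists for every irrational $\omega$, but $\la V_\la$ converges if and only if the continued fraction denominators of $\omega$ satisfy $q_{n+1}=o(q_n^2)$. In the second family, the system has a polynomial solution and the correctors are equi-Lipschitz. We compute them up to $O(\la^{1/14})$ and deduce that they converge if and only if $\omega$ is rational. Hence the selection theorem of Davini, Fathi, Iturriaga and Zavidovique does not extend to convex noncoercive Hamiltonians with nonconstant $v^*$, even when the correctors are relatively compact.
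\end{abstract}

\section{Introduction}

Consider the control system
\begin{equation}\label{state}
X'(t)=f\big(X(t),\alpha(t)\big),\qquad X(0)=x,
\end{equation}
with measurable controls $\alpha:[0,\infty)\to A$, on a compact invariant set $\bO\subset\R^n$. For $\la>0$, the value function
\begin{equation}\label{value}
V_\la(x)=\inf_\alpha\int_0^\infty e^{-\la t}L\big(X(t),\alpha(t)\big)\,dt
\end{equation}
is the viscosity solution of $\la V+H(x,-\nabla V)=0$ on $\bO$, with the convex Hamiltonian
\[
H(x,p)=\max_{a\in A}\big\{\langle f(x,a),p\rangle-L(x,a)\big\}.
\]
Our subject is the existence of the first two terms in the expansion of $V_\la$ as $\la\to0^+$.

Cannarsa, Gaubert, Mendico and Quincampoix \cite{CGMQ} study this limit with no controllability assumption. At first order, the family $\{\la V_\la\}$ has at most one cluster point $v^*$ in the uniform topology (see also \cite{LQR}). In general $v^*$ is not constant, and \cite[Theorem 3.6]{CGMQ} identifies it, when it is Lipschitz, as a supremum of subsolutions. At second order, one considers the \emph{correctors}
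\[
w_\la=V_\la-v^*/\la .
\]
If the Hamilton-Jacobi system $(S)$, recalled in Section \ref{sec:prelim}, has a solution $(v^*,w)$, then \cite[Theorem 4.3]{CGMQ} gives
\begin{equation}\label{rate}
w-\|w\|_\infty\le w_\la\le w+\|w\|_\infty .
\end{equation}

These results raise two questions. Does the existence of a uniform cluster point force $\la V_\la$ to converge? And when $(S)$ is solvable, do the correctors converge, at least if they are equicontinuous? For uncontrolled systems, the mean ergodic theorem answers the first question positively. For convex coercive Hamiltonians on a closed manifold, the second is answered positively by Davini, Fathi, Iturriaga and Zavidovique \cite{DFIZ}; see \cite{IMT} for extensions and \cite{Ni} for rates. Moreover, the argument of \cite{DFIZ} shows without coercivity that $\{w_\la\}$ has at most one uniform cluster point whenever $v^*$ is constant (Proposition \ref{known}).

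We show that both answers are negative, already for control-affine problems in $\R^4$ with polynomial data. Our main result concerns the second question. For each $\omega\in\R$ we construct a problem for which $(S)$ has a polynomial solution, the correctors are equi-Lipschitz, and
\begin{equation}\label{intro-exp}
V_\la(x)=\frac{v^*(x)}{\la}+\big(\psi_\omega(\la)-1\big)\,y(x)+O(\la^{1/14})
\end{equation}
uniformly on $\bO$ (Theorem \ref{expansion}). Here $y$ is a polynomial. The number $\psi_\omega(\la)\in[0,1]$ is obtained by deforming a planar lattice, which depends on $\omega$, by $\operatorname{diag}(\la^{1/4},\la^{-1/4})$, and enlarging an explicit ellipse until it meets a nonzero lattice point.

We deduce that the correctors converge if and only if $\omega$ is rational (Theorem \ref{cluster}). For the golden mean, $\psi_\omega$ is a nonconstant periodic function of $\log\la$. For almost every $\omega$, there are points at which the lower and upper limits of $w_\la$ are exactly the two sides of \eqref{rate}. On the other hand, the finite horizon correctors of these problems converge uniformly for every $\omega$. So the uniform Tauberian theorem of Oliu-Barton and Vigeral \cite{OV} does not carry over to the second term.

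For the first question we use a simpler family. It has a uniform cluster point for every irrational $\omega$, and we find the exact arithmetic condition for convergence (Theorem \ref{first}). When the condition fails, for instance when $\omega$ is a Liouville number, $\la V_\la(x)$ diverges for almost every $x$.

The closest earlier result is Ziliotto's example \cite{Z19} of divergent correctors for a coercive Hamiltonian. That Hamiltonian is not convex. Following Vigeral \cite{Vig}, the oscillation is produced by a game whose action set contains a lacunary sequence; see \cite{Z16} for oscillations in finite games with signals. For convex Hamiltonians, divergence is known when the equation is modified: when the domain varies with $\la$ \cite{Tu}, when the discount term is not monotone \cite{DNYZ}, or when a viscosity term is added \cite{MNT}. Here there is one player, the equation is the standard one, and no sequence of scales is built into the data. The scales come from the rational approximations of $\omega$. We know of no earlier problem of the form \eqref{state}--\eqref{value} whose correctors have two distinct uniform cluster points.

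Several ingredients are borrowed. An irreversible cost that can be reduced by acting slowly appears in an example of Quincampoix and Renault \cite{QR}. Waiting in order to obtain a longer favorable period is the mechanism of an example of Lehrer and Sorin \cite{LS}. The interplay between localized perturbations and rational approximations is familiar from converse KAM theory \cite{Mather}, and the description of these approximations by a diagonal flow on lattices is classical \cite{Dani}.

Section \ref{sec:prelim} contains the assumptions and the known uniqueness properties. Section \ref{sec:first} answers the first question and Section \ref{sec:second} the second. Section \ref{sec:ex} treats particular frequencies, and Section \ref{sec:discrete} makes a comparison with finite state problems in discrete time. The two estimates behind \eqref{intro-exp} are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

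\subsection{Assumptions and notation}

\begin{definition}
Problem \eqref{state}--\eqref{value} is \emph{polynomial} if:
\begin{itemize}
\item[$(a)$] $A$ is a compact convex semialgebraic subset of a Euclidean space;
\item[$(b)$] $f$ and $L$ are polynomials in $(x,a)$, with $f$ affine and $L$ convex in $a$;
\item[$(c)$] $\Omega$ is a bounded connected open semialgebraic set, and every trajectory starting in $\bO$ stays in $\bO$.
\end{itemize}
\end{definition}

Such a problem satisfies the standing assumptions of \cite[Section 2.1]{CGMQ} once $f$ and $L$ are cut off outside a neighborhood of $\bO$ and $L$ is replaced by $(L+C)/(2C)$ with $C$ large. This changes $\la V_\la$ by an affine map and $w_\la$ by a constant factor, so we do not normalize $L$. Cluster points of families of functions are always taken as $\la\to0^+$, in the uniform topology on $\bO$.

We identify $\R^4$ with $\CC^2$ and write $\theta=(\arg x_1,\arg x_2)$, lifted to $\R^2$ along trajectories. Set
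\[
\Gamma=\pi\Z^2,\qquad \varrho(\theta)=\dist(\theta,\Gamma),\qquad g(\theta)=\sin^2\theta_1+\sin^2\theta_2 .
\]
The elementary bounds on the sine give
\begin{equation}\label{g}
\tfrac13\varrho^2\le g\le\varrho^2,\qquad g\ge\varrho^2-\tfrac13\varrho^4 .
\end{equation}
For irrational $\omega$, let $p_n/q_n$ be the convergents of its continued fraction, and let
\[
\nu(\omega)=\liminf_{q\to\infty}\;q\dist(q\omega,\Z).
\]
Recall from \cite{Khinchin} that $p_n$ and $q_n$ are coprime and that $|q_n\omega-p_n|<1/q_{n+1}$, so $\nu(\omega)\le1$. Moreover, $\nu(\omega)=0$ if and only if the partial quotients of $\omega$ are unbounded, which holds for almost every $\omega$.

\subsection{Hamilton-Jacobi system}

The system introduced in \cite{CGMQ} is
\begin{equation*}
h(x,-\nabla u)=0,\qquad u+H(x,-\nabla w)=0,\qquad J(x,u,-\nabla u,-\nabla w)=0,\tag{$S$}
\end{equation*}
where $h(x,p)=\max_a\langle f(x,a),p\rangle$ and
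\[
J(x,u,p,q)=\max_{a\in A}\min\big\{\langle f(x,a),p\rangle,\ \langle f(x,a),q\rangle-L(x,a)+u\big\}.
\]
A pair $(u,w)$ of smooth functions solves $(S)$ pointwise on $\bO$ as soon as
\begin{equation}\label{classical}
\langle f,\nabla u\rangle\ge0\quad\text{and}\quad L-u+\langle f,\nabla w\rangle\ge0\qquad\text{on }\bO\times A,
\end{equation}
and for each $x$ some $a\in A$ gives equality in both. It is then also a viscosity solution on $\bO$ in the sense of \cite{CGMQ}. Indeed, by invariance, $\langle f,p-\nabla\phi\rangle\le0$ for every subgradient $p$ of a smooth function $\phi$ relative to $\bO$, and the reverse inequality holds for supergradients.

\subsection{Uniqueness of cluster points}

The next proposition is not new: $(a)$ is the uniqueness property of \cite{CGMQ,LQR}, and $(b)$ follows the argument of \cite{DFIZ}. We include a proof because it shows what a counterexample must avoid.

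\begin{proposition}\label{known}
Consider a polynomial problem.
\begin{itemize}
\item[$(a)$] Any cluster point of $\{\la V_\la\}$ equals $\liminf_{\la\to0}\la V_\la$ pointwise.
\item[$(b)$] For any constant $\bar v$, the family $\{V_\la-\bar v/\la\}$ has at most one cluster point.
\end{itemize}
\end{proposition}

\begin{proof}
By dynamic programming \cite[Chapter III]{BCD}, the continuous function $e^{-\la t}V_\la(X(t))+\int_0^te^{-\la s}L\,ds$ is nondecreasing along every trajectory. Integrating $e^{(\la-\mu)t}$ against its differential yields, for all $\la,\mu>0$,
\begin{equation}\label{two}
\int_0^\infty e^{-\mu t}L(X,\alpha)\,dt\ge V_\la(x)+(\la-\mu)\int_0^\infty e^{-\mu t}V_\la(X)\,dt .
\end{equation}

$(a)$ By the same monotonicity, a cluster point $v$ is nondecreasing along trajectories. Hence, for $\mu<\la$, \eqref{two} gives
\[
\mu V_\mu(x)\ge\mu V_\la(x)+(1-\mu/\la)\big(v(x)-\|\la V_\la-v\|_\infty\big).
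\]
Let $\mu\to0$, and then let $\la\to0$ along the sequence defining $v$. We get $\liminf\mu V_\mu\ge v$, and the reverse inequality is clear.

$(b)$ Subtracting $\bar v$ from $L$, we may take $\bar v=0$. Suppose $V_{\la_i}\to w$ and $V_{\mu_j}\to\tilde w$ uniformly. Choose trajectories $X_j$ from $x$ whose $\mu_j$-discounted costs $C_j$ tend to $\tilde w(x)$. Along a subsequence, the probability measures $m_j=\mu_j\int_0^\infty e^{-\mu_jt}\delta_{X_j(t)}\,dt$ converge weakly to some $m$. Multiplying \eqref{two} by $\mu=\mu_j$ and letting $j\to\infty$ gives $\int V_\la\,dm\le0$ for every $\la$, so $\int w\,dm\le0$. Taking instead $\la=\la_i\to0$ in \eqref{two} gives $C_j\ge w(x)-\int w\,dm_j$. Thus $\tilde w(x)\ge w(x)$, and we conclude by symmetry.
\end{proof}

\section{Cluster points of the rescaled values}\label{sec:first}

Let $\omega$ be irrational, $A=[0,1]$ and $\Omega=\{x\in\CC^2:1<|x_j|^2<2,\ j=1,2\}$. With $z(x)=|x_2|^2-1$ and $G(x)=(\im x_1)^2+(\im x_2)^2$, define
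\begin{equation}\label{P1}
\begin{cases}
f(x,a)=\Big(iax_1,\ \big[ia\omega+(1-a)(1-z)G\big]x_2\Big),\\[2pt]
L(x,a)=1-(1-a)(1-z).
\end{cases}
\end{equation}
Along a trajectory, $|X_1|$ is constant and
\[
\theta'=\alpha\,(1,\omega),\qquad z'=(1-\alpha)(1-z)\gamma,\qquad\text{where }\gamma=2|X_2|^2G(X).
\]
So $\bO$ is invariant and the problem is polynomial. On $\bO$ we have $2g\le\gamma\le8g$, hence $\frac12\varrho^2\le\gamma\le8\varrho^2$. The controller can either rotate at cost $1$ or stop at cost $z$. During a stop, $z$ grows at a rate that is small near $\Gamma$.

\begin{theorem}[{\bf Convergence criterion}]\label{first}
Consider problem \eqref{P1} with $\omega$ irrational, and let $\ell=\limsup_{n}q_{n+1}/q_n^2\in[0,\infty]$.
\begin{itemize}
\item[$(a)$] The family $\{\la V_\la\}$ has exactly one cluster point, namely $z$.
\item[$(b)$] If $\ell=0$, then $\la V_\la\to z$ uniformly.
\item[$(c)$] If $\ell>0$, then $\la V_\la(x)$ has no limit for almost every $x\in\Omega$. If $\ell=\infty$, then $\limsup_{\la\to0}\la V_\la(x)=1$ for almost every $x\in\Omega$.
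\end{itemize}
\end{theorem}

We first compare the value with the distance from an orbit segment to $\Gamma$.

\begin{lemma}\label{D}
Let $x\in\bO$, $\la,T>0$ and $D=D(\theta,T)=\min_{0\le t\le T}\varrho\big(\theta+t(1,\omega)\big)$. Then
\[
(1-z)\big(1-e^{-\la T}\big)\frac{D^2}{2\la+D^2}\le\la V_\la(x)-z\le\la T+\frac{8D^2}{\la}.
\]
\end{lemma}

\begin{proof}
Put $\zeta(t)=1-z(X(t))$ and $R=\la\int_0^\infty e^{-\la t}(1-\alpha)\zeta\,dt$. Then $\la V_\la(x)-z=\zeta(0)-\sup_\alpha R$. Rotating until the minimum $D$ is attained and then stopping gives
\[
R\ge\zeta(0)\,e^{-\la T}\frac{\la}{\la+8D^2}\ge\zeta(0)-\la T-\frac{8D^2}\la .
\]
For an arbitrary control, $\gamma\ge\gamma_0:=D^2/2$ on $[0,T]$. Hence $(\la+\gamma_0)(1-\alpha)\zeta\le\la\zeta-\zeta'$ on this interval. Since $\zeta$ is nonincreasing,
\[
R\le\frac{\la}{\la+\gamma_0}\big(\zeta(0)-e^{-\la T}\zeta(T)\big)+e^{-\la T}\zeta(T)\le\zeta(0)\,\frac{\la+\gamma_0e^{-\la T}}{\la+\gamma_0},
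\]
which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{first}]
The first coordinate of $\theta+t(1,\omega)$ lies in $\pi\Z$ at times $t_0+j\pi$, where $0\le t_0<\pi$. For $0\le j<q_n$ we have $|j\omega-jp_n/q_n|\le1/q_n$, and $jp_n/q_n$ runs through all multiples of $1/q_n$ modulo $1$. Therefore $D(\theta,\pi q_n)\le2\pi/q_n$ for every $\theta$, and Lemma \ref{D} yields
\begin{equation}\label{up1}
0\le\la V_\la-z\le\pi\la q_n+\frac{32\pi^2}{\la q_n^2}\qquad\text{on }\bO .
\end{equation}
Taking $\la=q_n^{-3/2}$ and using Proposition \ref{known}$(a)$, we obtain $(a)$.

Set $h_n=\sqrt{q_{n+1}}/q_n$ and $\la_n=1/(q_n\sqrt{q_{n+1}})$, so that $\la_n\downarrow0$. For $\la_n\le\la\le\la_{n-1}$, the right-hand side of \eqref{up1} is at most $\pi h_{n-1}+32\pi^2h_n$. This proves $(b)$.

For $(c)$, consider the linear form $\phi_n(\theta)=q_n\theta_2-p_n\theta_1$. It maps $\Gamma$ into $\pi\Z$, its norm is at most $Mq_n$ with $M=|\omega|+2$, and $|\phi_n(1,\omega)|<1/q_{n+1}$. Let $0<\delta<\pi/4$. If
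\begin{equation}\label{far}
\dist\big(\phi_n(\theta),\pi\Z\big)\ge2\delta,
\end{equation}
then $D(\theta,\delta q_{n+1})\ge\delta/(Mq_n)$, and Lemma \ref{D} gives
\begin{equation}\label{low1}
\la_nV_{\la_n}(x)-z\ge(1-z)\big(1-e^{-\delta h_n}\big)\frac{\delta^2h_n}{2M^2+\delta^2h_n}.
\end{equation}
Pass to a subsequence along which $h_n^2\to\ell$. For each $n$, \eqref{far} holds on a subset of the torus of normalized measure $1-4\delta/\pi$. So it holds infinitely often on a set of at least that measure. As $\delta$ is arbitrary, almost every $\theta$ satisfies \eqref{far} infinitely often for some $\delta>0$. Since $z<1$ in $\Omega$ and $\la V_\la\le1$, assertion $(c)$ follows from \eqref{low1} and $(a)$.
\end{proof}

\begin{remark}
Almost every $\omega$ has $\ell=0$, whereas every Liouville number has $\ell=\infty$. Thus convergence in this family is typical for Lebesgue measure, and divergence is typical for Baire category.
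\end{remark}

\section{Cluster points of the correctors}\label{sec:second}

\subsection{Definition of the control system}

Let $\omega\in\R$. Set $\xi=(1,\omega)/\sqrt{1+\omega^2}$ and $\xi^\perp=(-\xi_2,\xi_1)$, and write $k_\parallel=\langle k,\xi\rangle$, $k_\perp=\langle k,\xi^\perp\rangle$ for $k\in\R^2$. For $x\in\CC^2$ put
\[
y(x)=|x_1|^2|x_2|^4,\qquad z(x)=|x_2|^2-1 .
\]
The domain and the control set are
\begin{gather*}
\Omega=\{x\in\CC^2:\ z>0,\ 3y+z<3\},\\
A=\{a=(b,\beta,c)\in\R\times\R\times\R^2:\ 0\le b\le1,\ b^5\le\beta\le b,\ |c|\le2\}.
\end{gather*}
With $P=b\big[(\im x_1)^2|x_2|^2+|x_1|^2(\im x_2)^2\big]+\beta|x_1|^2|x_2|^2$, define
\begin{equation}\label{P2}
\begin{cases}
f(x,a)=\Big(\big[i(\xi_1+c_1)-\tfrac b2-P\big]x_1,\ \big[i(\xi_2+c_2)+\tfrac P2\big]x_2\Big),\\[2pt]
L(x,a)=z+\big(|c|^2-b\big)y .
\end{cases}
\end{equation}
Along trajectories, $(|X_1|^2)'=-(b+2P)|X_1|^2$ and $(|X_2|^2)'=P|X_2|^2$. Since $P|x_2|^2=(bg+\beta)y$, the state equation becomes
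\begin{equation}\label{polar}
\theta'=\xi+c,\qquad y'=-by,\qquad z'=\big(bg(\theta)+\beta\big)y .
\end{equation}
If $x_1=0$, then $y\equiv0$ and $\theta_1(0)$ may be chosen arbitrarily. Because $0\le z'\le3by$, the function $z$ is nondecreasing and $3y+z$ is nonincreasing. So $\bO$ is invariant and the problem is polynomial.

One may view $y$ as a resource extracted at rate $b$, and $z$ as permanent damage. Each extracted unit earns $1$ at once, but raises all future running costs by at least $g(\theta)+b^4$. Extraction is thus profitable only within distance $O(\sqrt\la)$ of $\Gamma$. The control $c$ bends the linear flow so that it visits these places more often.

\subsection{Properties of the value function}

Let $V^T(x)=\inf_\alpha\int_0^TL(X,\alpha)\,dt$ denote the finite horizon value.

\begin{proposition}\label{basic}
For every $\omega\in\R$, problem \eqref{P2} has the following properties.
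\begin{itemize}
\item[$(a)$] The pair $(u,w)=(z,\frac12-y)$ solves $(S)$.
\item[$(b)$] We have $V_\la=z/\la+yW_\la(\theta)$, where $W_\la:\R^2\to[-1,0]$ is $\Gamma$-periodic. In particular $v^*=z$ and $w_\la=yW_\la$.
\item[$(c)$] For $0<\la\le1$, the oscillation of $W_\la$ is at most $6\sqrt\la$, and the correctors $w_\la$ are equi-Lipschitz on $\bO$.
\item[$(d)$] The functions $V^T-Tv^*$ converge uniformly on $\bO$ as $T\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
$(a)$ The two expressions in \eqref{classical} equal $(bg+\beta)y$ and $|c|^2y$. Both are nonnegative and vanish for $a=0$.

$(b)$ Integration by parts gives $\int_0^\infty e^{-\la t}z\,dt=z(0)/\la+\la^{-1}\int_0^\infty e^{-\la t}z'\,dt$. As $\beta$ affects neither $\theta$ nor $y$, it is optimal to take $\beta=b^5$. We obtain the stated formula, where $W_\la(\theta)$ is the infimum over $(b,c)$ of
\[
I=\int_0^\infty m\Big[|c|^2-b+\frac{b\,(g+b^4)}\la\Big]dt,\qquad m(t)=\exp\Big(-\la t-\int_0^tb\Big).
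\]
Here $g$ is evaluated along the solution of $\theta'=\xi+c$ starting from $\theta$. Since $\int_0^\infty(\la+b)m\,dt=1$, for every real $\sigma$ we have
\begin{equation}\label{id}
I+1-\sigma=\int_0^\infty m\Big[|c|^2+\la(1-\sigma)-b\Big(\sigma-\frac{g+b^4}\la\Big)\Big]dt .
\end{equation}
The choice $\sigma=0$ shows that $W_\la\ge-1$, and the zero control gives $W_\la\le0$.

$(c)$ Suppose $c$ steers $\theta$ to a point of $\bar\theta+\Gamma$ in time $\tau$. Taking $b=0$ meanwhile, we get
\[
W_\la(\theta)\le\int_0^\tau|c|^2dt+e^{-\la\tau}W_\la(\bar\theta)\le W_\la(\bar\theta)+\la\tau+\int_0^\tau|c|^2dt .
\]
Some point of $\bar\theta+\Gamma$ lies within distance $3$ of $\theta+\tau\xi$. So any $\tau\ge2$ is possible with a constant $c$ such that $\int_0^\tau|c|^2\le9/\tau$. The choice $\tau=3/\sqrt\la$ bounds the oscillation.

Moving straight from $\theta$ to $\bar\theta$ at unit speed is also admissible, and shows that $W_\la$ is $5$-Lipschitz. On the set $\{|x_1|\le1\le|x_2|\le2\}$, which contains $\bO$, the gradient of $yW_\la$ is therefore bounded almost everywhere by $|\nabla y|+5y/|x_1|+5y/|x_2|$. This is a bounded function independent of $\la$. As the set is the product of a disc and an annulus, the correctors are equi-Lipschitz.

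$(d)$ As in $(b)$, we have $V^T=Tz+yU_T(\theta)$ with
\[
U_T(\theta)=\inf_{b,c}\int_0^Te^{-\int_0^tb}\big[|c|^2-b+(T-t)\,b\,(g+b^4)\big]dt\in[-1,0].
\]
The steering used in $(c)$ gives $U_{T+\tau}(\theta)\le U_T(\bar\theta)+9/\tau$ for all $\theta,\bar\theta$ and $\tau\ge2$. Hence $U_T$ converges uniformly to the constant $\inf_{T,\theta}U_T(\theta)$.
\end{proof}

\subsection{Asymptotic analysis}

Consider the lattices
\[
\Gamma_\la=\big\{(\la^{1/4}k_\parallel,\ \la^{-1/4}k_\perp):k\in\Gamma\big\},
\]
all of covolume $\pi^2$. Let
\[
\kappa=\frac4{5^{5/4}}\int_{-1}^1(1-u^2)^{5/4}du\in(0,1),
\]
and for $0<\sigma<1$ let
\[
E_\sigma=\big\{(s,r)\in\R^2:\ s>0,\ r^2+(1-\sigma)s^2\le\kappa\sigma^{7/4}s\big\}.
\]
This is a filled ellipse from which one boundary point, the origin, has been removed. It increases with $\sigma$. Define
\[
\psi_\omega(\la)=\inf\{\sigma\in(0,1):E_\sigma\cap\Gamma_\la\ne\varnothing\},\qquad\inf\varnothing=1 .
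\]

\begin{theorem}[{\bf Two-term expansion}]\label{expansion}
There is an absolute constant $C$ such that, for all $\omega\in\R$ and $0<\la\le1$, the value function of problem \eqref{P2} satisfies
\[
\Big|V_\la(x)-\frac{z(x)}\la-\big(\psi_\omega(\la)-1\big)y(x)\Big|\le C\la^{1/14}\qquad\forall x\in\bO .
\]
\end{theorem}

The ellipses arise from \eqref{id} as follows. One passage through a point of $\Gamma$ earns about $\kappa\sigma^{7/4}\la^{3/4}$. Reaching the next point along a lattice vector $k$ costs about $k_\perp^2/k_\parallel$ in steering and $\la(1-\sigma)k_\parallel$ in delay. The gain covers the cost when the image of $k$ in $\Gamma_\la$ lies in $E_\sigma$. The next two lemmas, proved in the appendix, make this precise. In both, $\eps=\la^{1/4}$ is smaller than a suitable absolute constant, and $0<\sigma<1$.

\begin{lemma}\label{upper}
If $E_\sigma\cap\Gamma_\la\neq\varnothing$, then $W_\la(0)\le\sigma-1+\eps^{2/7}$.
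\end{lemma}

\begin{lemma}\label{lower}
If $W_\la(0)<\sigma-1-2\eps^3$, then some $(s,r)\in\Gamma_\la$ with $s>0$ satisfies
\[
r^2+(1-\sigma)s^2\le\big(\kappa\sigma^{7/4}+C_0\sqrt\eps\big)s,
\]
where $C_0>0$ is an absolute constant.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{expansion}]
Write $\psi=\psi_\omega(\la)$. By Proposition \ref{basic}, it suffices to bound $|W_\la(0)+1-\psi|$ for small $\eps$. Lemma \ref{upper} gives $W_\la(0)\le\psi-1+\eps^{2/7}$, an inequality that is trivial if $\psi=1$.

Define $\delta$ by $\kappa\delta^{7/4}=C_0\sqrt\eps$. We claim that $W_\la(0)\ge\psi-1-2\delta-2\eps^3$. This is clear if $\psi\le2\delta$. Otherwise, suppose that the claim fails and apply Lemma \ref{lower} with $\sigma=\psi-2\delta$. Since $\sigma^{7/4}+\delta^{7/4}\le(\sigma+\delta)^{7/4}$, we find a point of $\Gamma_\la$ in $E_{\psi-\delta}$, contrary to the definition of $\psi$. The claim follows, and all the errors are $O(\eps^{2/7})=O(\la^{1/14})$.
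\end{proof}

Let $\sigma_-$ and $\sigma_+$ be the lower and upper limits of $\psi_\omega(\la)$ as $\la\to0^+$.

\begin{theorem}[{\bf Cluster points}]\label{cluster}
For problem \eqref{P2}, the set of cluster points of $\{w_\la\}$ is $\{(\sigma-1)y:\sigma_-\le\sigma\le\sigma_+\}$. Moreover:
\begin{itemize}
\item[$(a)$] if $\omega$ is rational, then $\sigma_-=\sigma_+=0$;
\item[$(b)$] if $\omega$ is irrational, then $\sigma_-<\sigma_+$, and $\sigma_-$ is the unique root in $[0,1)$ of
\begin{equation}\label{root}
27\kappa^4\sigma^7=256\pi^4\nu(\omega)^2(1-\sigma)^3;
\end{equation}
\item[$(c)$] $[\sigma_-,\sigma_+]=[0,1]$ if and only if $\omega$ is irrational and $\nu(\omega)=0$.
\end{itemize}
In particular, $w_\la$ converges uniformly when $\omega$ is rational, and diverges at every point of $\bO$ with $x_1\neq0$ when $\omega$ is irrational.
\end{theorem}

\begin{proof}
The map $\la\mapsto W_\la(0)$ is continuous, because $|V_\la-V_\mu|\le|\la^{-1}-\mu^{-1}|\max_{\bO\times A}|L|$. Its limit points therefore form an interval, and the first assertion follows from Theorem \ref{expansion}.

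If $\omega$ is rational, some $k\in\Gamma$ has $k_\perp=0$ and $k_\parallel>0$. For each $\sigma$, its image $(\la^{1/4}k_\parallel,0)$ lies in $E_\sigma$ when $\la$ is small. This proves $(a)$.

From now on, $\omega$ is irrational and $\nu=\nu(\omega)$. For $k\in\Gamma$ with $k_\parallel>0$ we have $k_\perp\ne0$, and $k_\perp\to0$ forces $k_\parallel\to\infty$. If $k=\pi(q,p)$, then
\[
k_\perp=\frac{\pi(p-\omega q)}{\sqrt{1+\omega^2}},\qquad k_\parallel k_\perp=\pi^2q(p-\omega q)+\omega k_\perp^2 .
\]
Consequently,
\begin{equation}\label{nu}
\liminf_{k\in\Gamma,\ k_\parallel>0,\ k_\perp\to0}k_\parallel|k_\perp|=\pi^2\nu .
\end{equation}
Note that the image $(s,r)$ of $k$ in $\Gamma_\la$ satisfies $sr=k_\parallel k_\perp$ for every $\la$.

\smallskip
\emph{Step 1: the lower limit.} Let $N(\sigma)$ be the maximum of $s|r|$ on $E_\sigma$. Maximizing $\kappa\sigma^{7/4}s^3-(1-\sigma)s^4$, we find that it is attained at exactly two points $(s_\sigma,\pm r_\sigma)$, with $r_\sigma>0$, and that
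\[
N(\sigma)^2=\frac{27\kappa^4\sigma^7}{256(1-\sigma)^3}.
\]
Thus $N$, extended by $N(0)=0$, is an increasing bijection from $[0,1)$ to $[0,\infty)$. The root $\bar\sigma$ of \eqref{root} is determined by $N(\bar\sigma)=\pi^2\nu$.

If $\bar\sigma<\sigma<1$, then by \eqref{nu} there are $k\in\Gamma$ with $k_\parallel$ arbitrarily large and $k_\parallel|k_\perp|\le N(\sigma)$. For $\la^{1/4}=s_\sigma/k_\parallel$, the image of $k$ is $(s_\sigma,r)$ with $|r|\le r_\sigma$, so it lies in $E_\sigma$. Hence $\sigma_-\le\bar\sigma$. Conversely, if $\sigma_-<\sigma<1$, then $E_\sigma$ meets $\Gamma_\la$ along a sequence $\la\to0$. As $E_\sigma$ is bounded, the corresponding vectors satisfy $k_\perp\to0$, and \eqref{nu} gives $N(\sigma)\ge\pi^2\nu$. Therefore $\sigma_-=\bar\sigma$. In particular, $\sigma_-=0$ if and only if $\nu=0$.

\smallskip
\emph{Step 2: if $\nu=0$, then $\sigma_+=1$.} Take a sequence of vectors $k\in\Gamma$ with $k_\parallel\to\infty$ and $\eta:=k_\parallel|k_\perp|\to0$. Dividing them by positive integers, we may assume that they are primitive in $\Gamma$. We still have $k_\perp\to0$, hence $k_\parallel\to\infty$. Choose $\la^{1/4}=\eta^{3/4}/k_\parallel$, which tends to $0$. The image of $k$ is then $(s,r)=(\eta^{3/4},\pm\eta^{1/4})$.

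Fix $\sigma\in(0,1)$. Every $(s',r')\in E_\sigma$ satisfies $s'>0$ and $r'^2\le s'$. So, once $\eta<1$, no integer multiple of $(s,r)$ belongs to $E_\sigma$. Any other point of $\Gamma_\la$ forms with $(s,r)$ a determinant of modulus at least $\pi^2$. Its norm is thus at least $\pi^2/|(s,r)|$, which tends to infinity. Hence $E_\sigma\cap\Gamma_\la$ is eventually empty along our sequence, and $\sigma_+\ge\sigma$.

\smallskip
\emph{Step 3: if $\nu>0$, then $\sigma_+>\sigma_-$.} Suppose instead that $\psi_\omega(\la)\to\bar\sigma\in(0,1)$. For each small $\la$, choose $k^\la\in\Gamma$ whose image $(s^\la,r^\la)\in\Gamma_\la$ lies in $E_{\psi_\omega(\la)+\la}$. These images are bounded, and their limit points lie in the closure of $E_{\bar\sigma}$. By \eqref{nu}, $\liminf s^\la|r^\la|\ge N(\bar\sigma)$. It follows that
\[
(s^\la,|r^\la|)\to(s_{\bar\sigma},r_{\bar\sigma}),\qquad s_{\bar\sigma}r_{\bar\sigma}=\pi^2\nu .
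\]
Fix $\mu>1$ with $\nu(\mu^2-\mu^{-2})<1$. Two of the three rates $\la,\mu^4\la,\mu^8\la$ give the same sign of $r$. Call them $\la'$ and $\la''=\mu^{4j}\la'$, with $j\in\{1,2\}$. Then, as $\la\to0$,
\[
\big|\det(k^{\la'},k^{\la''})\big|=\Big|\mu^js^{\la'}|r^{\la''}|-\mu^{-j}s^{\la''}|r^{\la'}|\Big|=\pi^2\nu(\mu^j-\mu^{-j})+o(1).
\]
For small $\la$, this number lies strictly between $0$ and $\pi^2$. That is impossible for two vectors of $\pi\Z^2$.

Assertions $(b)$ and $(c)$ follow from $(a)$ and the three steps.
\end{proof}

\section{Examples}\label{sec:ex}

We apply the preceding results on problem \eqref{P2} to two kinds of frequencies.

\begin{example}[Golden mean]
Let $\omega=(1+\sqrt5)/2$, so that all coefficients of $f$ and $L$ are algebraic numbers. The matrix $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$ preserves $\Gamma$, and has eigenvectors $\xi$ and $\xi^\perp$ with eigenvalues $\omega$ and $-1/\omega$. Thus $\Gamma_{\omega^4\la}$ is the image of $\Gamma_\la$ under $(s,r)\mapsto(s,-r)$, and $\psi_\omega(\omega^4\la)=\psi_\omega(\la)$. Theorems \ref{expansion} and \ref{cluster} give
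\[
V_\la(x)=\frac{z(x)}\la+\Phi(\log\la)\,y(x)+O(\la^{1/14}),
\]
where $\Phi$ is nonconstant and has period $4\log\omega$. It is continuous, being the locally uniform limit of $t\mapsto W_{\omega^{-4j}e^t}(0)$ as $j\to\infty$. \qed
\end{example}

\begin{example}[Optimality of \eqref{rate}]
Let $\omega$ be irrational with unbounded partial quotients. The range of $y$ on $\bO$ is $[0,1]$. So, for the solution $w=\frac12-y$, estimate \eqref{rate} reads
\[
-y\le w_\la\le1-y .
\]
By Theorem \ref{cluster}$(c)$, $\liminf w_\la=-y$ and $\limsup w_\la=0$. The lower bound is therefore asymptotically attained at every point. On the torus $\{|x_1|=|x_2|=1\}$, where $y=1$, every value allowed by \eqref{rate} is a limit point of $w_\la(x)$. \qed
\end{example}

\section{Discrete time problems}\label{sec:discrete}

Let $T:\R^n\to\R^n$ be a Bellman operator, that is, an order preserving concave map that commutes with the addition of constants. For $0<\alpha<1$, the discounted value is defined by $v_\alpha=T((1-\alpha)v_\alpha)$. The analogue of a solution of $(S)$ is an invariant half-line: $T(u+s\eta)=u+(s+1)\eta$ for all $s\ge0$. When one exists, $v_\alpha-\eta/\alpha$ is bounded \cite[Section 6]{CGMQ}.

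If $T$ is also semialgebraic, then this bounded function of $\alpha$ is semialgebraic, and so it converges as $\alpha\to0$. This is the argument of Bewley and Kohlberg \cite{BK}. Theorem \ref{cluster} thus has no counterpart with finitely many states and semialgebraic data. With a lacunary action set, in the spirit of \cite{Vig,Z19}, one player and three states suffice.

\begin{proposition}
There is a Markov decision process with three states, compact action sets and continuous data whose Bellman operator has an invariant half-line $s\mapsto u+s\eta$, and for which $v_\alpha-\eta/\alpha$ does not converge as $\alpha\to0^+$.
\end{proposition}

\begin{proof}
Let $b_1=1/2$, $b_{j+1}=b_j^4$ and $B=\{0\}\cup\{b_j:j\ge1\}$. Define
\[
T(x)=\Big(\min_{b\in B}\big\{-b+(1-b)x_1+(b-b^3)x_2+b^3x_3\big\},\ x_2,\ 1+x_3\Big).
\]
The vectors $u=(-1,0,0)$ and $\eta=(0,0,1)$ give an invariant half-line. Solving the fixed point equation yields $v_\alpha-\eta/\alpha=(W_\alpha,0,0)$, where
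\[
W_\alpha=\min_{b\in B}\frac{-b+(1-\alpha)b^3/\alpha}{\alpha+(1-\alpha)b}\in[-1,0].
\]
Along $\alpha=b_j^{3/2}$, the action $b_j$ shows that $W_\alpha\to-1$. For $\alpha=b_j^3$, the quotient is nonnegative if $b\ge b_j$, and is at least $-b_{j+1}/\alpha=-b_j$ otherwise. So $W_\alpha\to0$ along this second sequence.
\end{proof}

\section{Appendix: estimates for the reduced value function}

We return to problem \eqref{P2}. Throughout, $\eps=\la^{1/4}$ is small and $C$ denotes absolute constants. For $0<\sigma<1$ and $u\in\R$, set
\[
Q_\sigma(u)=\max_{b\ge0}\;b\Big(\sigma-\frac{u^2+b^4}\la\Big)=\frac{4\eps}{5^{5/4}}\Big(\sigma-\frac{u^2}\la\Big)_+^{5/4}.
\]
The maximum is attained at $b_\sigma(u)=5^{-1/4}\eps\,(\sigma-u^2/\la)_+^{1/4}$. Both $Q_\sigma$ and $b_\sigma$ are nonincreasing functions of $|u|$, take values in $[0,\eps]$, and vanish for $|u|\ge\eps^2$. A change of variables gives
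\begin{equation}\label{mass}
\int_\R Q_\sigma(u)\,du=\kappa\sigma^{7/4}\eps^3 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{upper}]
Put $\hat\sigma=\sigma+\eps^{2/7}$. Since $W_\la\le0$, we may assume that $\hat\sigma<1$, and then $1-\sigma\ge\eps$. By hypothesis, there is $k\in\Gamma$ with $\tau:=k_\parallel>0$ and
\begin{equation}\label{budget}
\frac{k_\perp^2}\tau+\la(1-\sigma)\tau\le\kappa\sigma^{7/4}\eps^3 .
\end{equation}
This gives $\la\tau\le\eps^2$. It also gives $\pi^2\le|k|^2\le\tau^2+\tau$, so that $\tau\ge2$.

Take the constant control $c=(k_\perp/\tau)\xi^\perp$, which satisfies $|c|^2\le\eps^3$. The path from $0$ is $\theta(t)=tk/\tau$, and its speed $\gamma$ lies in $[1,1+\eps^3]$. Let $b$ be the $\tau$-periodic control such that $b(t)=b_{\hat\sigma}(\gamma t)$ for $|t|\le\tau/2$. The function
\[
R(t)=b(t)\Big(\hat\sigma-\frac{g(\theta(t))+b(t)^4}\la\Big)
\]
is $\tau$-periodic. By \eqref{g} we have $g(\theta(t))\le\gamma^2t^2$, so $R(t)\ge Q_{\hat\sigma}(\gamma t)\ge0$ for $|t|\le\tau/2$. By \eqref{mass}, the integral of $R$ over a period is at least $\kappa\hat\sigma^{7/4}\eps^3/\gamma$.

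The integral of $\la+b$ over a period is at most $\eps^2+2\eps^3\le3\eps^2$. Hence $(1-3\eps^2)m(j\tau)\le m\le m(j\tau)$ on $[j\tau,(j+1)\tau]$ for every integer $j\ge0$. Using \eqref{budget} and $\hat\sigma^{7/4}\ge\sigma^{7/4}+\sqrt\eps$, we obtain
\begin{align*}
\int_{j\tau}^{(j+1)\tau}m\big[|c|^2+\la(1-\hat\sigma)-R\big]dt
&\le m(j\tau)\,\kappa\eps^3\big[\sigma^{7/4}-(1-4\eps^2)\hat\sigma^{7/4}\big]\\
&\le m(j\tau)\,\kappa\eps^3\big[4\eps^2-\sqrt\eps\,\big]\le0 .
\end{align*}
Summing over $j$ and applying \eqref{id} with $\hat\sigma$ gives $W_\la(0)\le\hat\sigma-1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lower}]
Write $K=\kappa\sigma^{7/4}\le1$. Choose controls with $I<\sigma-1-2\eps^3$, let $\theta(\cdot)$ be the corresponding path in $\R^2$, and set
\[
F(t)=|c(t)|^2+\la(1-\sigma)-Q_\sigma\Big(\sqrt{g(\theta(t))}\Big).
\]
By \eqref{id}, the definition of $Q_\sigma$ and Fubini's theorem,
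\[
-2\eps^3>\int_0^\infty mF\,dt=\int_0^\infty\Big(\int_0^TF\,dt\Big)\big(-m'(T)\big)\,dT .
\]
Since $-m'$ is a probability density, there is $T>0$ such that
\begin{equation}\label{negative}
\int_0^TF\,dt<-2\eps^3 .
\end{equation}

\smallskip
\emph{Step 1: the gain near one lattice point.} For $k\in\Gamma$, let $B_k$ be the closed disc of center $k$ and radius $2\eps^2$. If $g\le\la$, then \eqref{g} gives $\varrho^2\le3\la$, and hence $g\ge(1-\la)\varrho^2$. So $Q_\sigma(\sqrt g)$ vanishes outside the discs, and
\[
Q_\sigma\big(\sqrt{g(\theta)}\big)\le\tilde Q\big((\theta-k)_\parallel\big)\quad\text{on }B_k,\qquad\text{where }\tilde Q(u)=Q_\sigma\big(\sqrt{1-\la}\,u\big).
\]
Let $(t',t'')$ be a time interval during which the path meets no disc other than $B_k$, and put $u(t)=(\theta(t)-k)_\parallel$. Then
\[
u'\ge1-|c|\ge1-\sqrt\eps-\frac{|c|^2}{4\sqrt\eps}.
\]
Multiply by $\tilde Q(u)\in[0,\eps]$ and integrate. Since $\int_{t'}^{t''}\tilde Q(u)u'\,dt\le\int_\R\tilde Q$, we get from \eqref{mass}
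\[
(1-\sqrt\eps)\int_{t'}^{t''}\tilde Q(u)\,dt\le\frac{K\eps^3}{\sqrt{1-\la}}+\frac{\sqrt\eps}4\int_{t'}^{t''}|c|^2dt .
\]
For small $\eps$, it follows that
\begin{equation}\label{block}
\int_{t'}^{t''}F\,dt\ge(1-\sqrt\eps)\int_{t'}^{t''}|c|^2dt+\la(1-\sigma)(t''-t')-(1+2\sqrt\eps)K\eps^3\ge-2\eps^3 .
\end{equation}

\smallskip
\emph{Step 2: a profitable transition.} By \eqref{negative}, the path meets a disc before time $T$. Let $t_1\ge0$ be the first time it does so, and call this disc $B_{k_1}$. Inductively, let $t_{j+1}$ be the first time after $t_j$, if any, at which it meets a disc $B_{k_{j+1}}\ne B_{k_j}$. The speed is at most $3$, and distinct discs are at distance at least $\pi-4\eps^2\ge3$. Thus $t_{j+1}-t_j\ge1$.

Let $t_N$ be the last of these times in $[0,T]$. The integral of $F$ over $[0,t_1]$ is nonnegative, and by \eqref{block} its integral over $[t_N,T]$ is at least $-2\eps^3$. In view of \eqref{negative}, there is $j<N$ with $\int_{t_j}^{t_{j+1}}F\,dt<0$.

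\smallskip
\emph{Step 3: the lattice vector.} For this $j$, set
\[
k=k_{j+1}-k_j,\qquad\tau=t_{j+1}-t_j\ge1,\qquad\chi=\int_{t_j}^{t_{j+1}}c\,dt .
\]
The state equation gives $|k-\tau\xi-\chi|\le4\eps^2$. By \eqref{block} and the Cauchy-Schwarz inequality,
\begin{equation}\label{cs}
|\chi|^2+\la(1-\sigma)\tau^2\le\frac{1+2\sqrt\eps}{1-\sqrt\eps}\,K\eps^3\tau\le(K+C\sqrt\eps)\,\eps^3\tau .
\end{equation}
As $\tau\ge1$, this implies $|\chi|\le C\eps^{3/2}\tau$. Consequently,
\[
k_\perp^2\le(|\chi|+4\eps^2)^2\le|\chi|^2+C\eps^{7/2}\tau,\qquad|k_\parallel-\tau|\le C\eps^{3/2}\tau .
\]
In particular $k_\parallel>0$. Inserting both estimates in \eqref{cs} yields
\[
k_\perp^2+\eps^4(1-\sigma)k_\parallel^2\le(K+C_0\sqrt\eps)\,\eps^3k_\parallel
\]
with an absolute constant $C_0$. After division by $\eps^2$, this is the required inequality for $(s,r)=(\eps k_\parallel,k_\perp/\eps)$.
\end{proof}

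\end{document}
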